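# How Low a False Acceptance Rate Can a Test Set Certify? Master Faces & a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity ROC curves computed from $n$ images are routinely read at false acceptance rates (FAR) far below $1/n$, on the grounds that the images form about $n^2/2$ impostor pairs. We determine when such a reading can be guaranteed in finite samples, with no distributional assumption. The answer is governed by one statistic, the largest number $\widehat W$ of test images that a single input, a *master face*, could match. The square root of the FAR is known to within $O(\widehat W^{1/2}/n)$. If no false acceptance is observed and $\widehat W$ is large, the FAR is at most $(2+o(1))\widehat W\log(1/\delta)/n^2$ with confidence $1-\delta$. With one image per identity, these upper bounds are optimal on every dataset, the first up to a universal factor and the second including its constant. For the cosine similarity of well-spread embeddings in dimension $p$, the optimal order is reached in polynomial time when the acceptance threshold is polynomially above $p^{-1/4}$. Below that scale, assuming the planted clique conjecture, every efficient valid bound loses a polynomial factor on some such datasets.

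## 1 Introduction

Whether a Face Recognition (FR) system may be deployed often depends on one claim: that it accepts at most one impostor in $10^5$ or $10^6$. Evaluation datasets rarely contain that many people. The claim is therefore supported by comparing all pairs of images, and an auditor must decide how much evidence these dependent comparisons carry.

The coverage experiment of Conti & Clémençon (2024) illustrates the issue. Their recentered bootstrap is accurate at $\mathrm{FAR}=10^{-5}$ with $n=10^4$ synthetic embeddings. Yet if one image in $10^4$ matched everybody, the FAR would be about $2\times10^{-4}$ or more, and over a third of all test sets would contain no such image. What can rescue the experiment is geometry: the scores are cosines, and no unit vector is close to all of many well-spread unit vectors. How low a FAR does this geometry allow one to certify, and can the certificate be computed?

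**Related works.** The guarantees of Conti & Clémençon (2024) and Fogliato et al. (2023) are asymptotic, at a fixed FAR. Confidence bounds valid for arbitrary $U$-statistics (Hoeffding, 1963; Peel et al., 2010) stop at order $1/n$. The inequalities of Janson (1990) and Giné et al. (2000) reach smaller scales, but involve population quantities that the auditor does not know. Inputs matching many users are studied as attacks, under the names of wolves (Une et al., 2007) and master faces (Nguyen et al., 2020).

The closest work is Khazem (2026). It shows that a threshold calibrated on $K$ identities cannot guarantee a FAR below order $\omega/K$ when some input matches a fraction $\omega$ of the population. It also gives an all-pairs threshold that is effective down to about $4/K$. Our lower bound is a version of that obstruction, proved by contamination as in Bahadur & Savage (1956). To our knowledge, the matching data-driven bound, its exact constant and its computational cost are new.

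Our hardness results are related to those for certifying restricted isometry (Wang et al., 2016) and sparse singular values (Diakonikolas et al., 2024). They borrow graph products from Berman & Schnitger (1992) and moment matching from Diakonikolas et al. (2017).

**Contributions.** We prove *(i)* explicit finite-sample confidence bounds for the FAR and the ROC curve that remain informative below $1/n$. We show *(ii)* that the FAR bounds are optimal dataset by dataset when each identity has one image. For the cosine similarity, we give *(iii)* polynomial-time versions and locate *(iv)* the threshold below which efficient bounds cease to be optimal.

**Organization of the paper.** Section 2 sets the framework and Section 3 states the results. Section 4 applies them. All proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Similarity Scoring - The Multi-Sample Framework

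We work in the setting of Conti & Clémençon (2024), with equal weights and sample sizes. The similarity $s$ is a continuous symmetric real function on $\mathcal X^2$, where $\mathcal X$ is a Borel subset of a Euclidean space. There are $K\ge2$ identities, with arbitrary image distributions $F=(F_1,\dots,F_K)$, atoms being allowed. We observe $m\geq1$ images of each identity. The $n=Km$ images $X_1,\dots,X_n$ are independent. Taking $m=1$ and all $F_k$ equal covers people sampled at random from a population.

There are $N=n^2(1-1/K)/2$ impostor pairs, that is, pairs with different identities. Let $Z(t)$ count those whose score exceeds $t$, and set
$$\widehat{\mathrm{FAR}}(t)=Z(t)/N,\qquad \mathrm{FAR}(t)=\mathbb E Z(t)/N .$$
For $m\ge2$, let $\widehat{\mathrm{FRR}}(t)$ be the proportion of same-identity pairs with score at most $t$, and $\mathrm{FRR}(t)$ its mean. The ROC curve is $\mathrm{ROC}(\alpha)=\mathrm{FRR}(t_\alpha)$, where $t_\alpha=\inf\{t:\mathrm{FAR}(t)\le\alpha\}$. We omit $t$ when it is fixed.

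### 2.2 Certification - Honest Bounds and Master Faces

Fix $\delta\in(0,1)$ and write $\ell=\log(1/\delta)$, $L=\log(4/\delta)$. A statistic $U$ is an *honest bound* if
$$\mathbb P_F\{\mathrm{FAR}\le U\}\ge1-\delta\quad\text{for every }F.$$
It may use the images themselves and full knowledge of $s$.

The *master-face count* of the dataset is
$$\widehat W(t)=\max_{y\in\mathcal X}\#\{i: s(y,X_i)>t\}.$$
The maximum runs over all possible inputs, observed or not. Its population counterpart is $n\omega$, where
$$\omega=\sup_y\omega_y,\qquad \omega_y=\frac1K\sum_kF_k\{x:s(y,x)>t\}.$$
Clearly $n\omega\le\mathbb E\widehat W$.

## 3 Low False Acceptance Rates - What Can Be Certified

### 3.1 Finite-Sample Confidence Bounds - Validity and Optimality

**Theorem 1** (Validity). *Let $s$, $F$ and $t$ be arbitrary.*

*(a) With probability at least $1-\delta$,*
$$\Big|\sqrt{\mathrm{FAR}}-\sqrt{\widehat{\mathrm{FAR}}}\,\Big|\le\frac{2\sqrt{L\widehat W}+3L}{\sqrt N}.$$
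*We denote by $U_1$ the resulting honest bound.*

*(b) The following bound is also honest:*
$$U_0=\frac1{2N}\Big(\ell+\sqrt{\ell^2+2\ell(\widehat W+1)}\Big)^2\ \text{ if }Z=0,\qquad U_0=1\ \text{ otherwise}.$$

For large $\widehat W$ we have $U_0\sim\ell\widehat W/N$. At the 95% level this is the classical "rule of three", with $N/\widehat W$ as the number of independent trials. Part (a) can also be applied within each sensitive group. A union bound then gives finite-sample intervals for FAR fairness metrics at a fixed threshold.

**Theorem 2** (Optimality). *Suppose that $s(y,y)>t$ for all $y$, and let $U$ be honest.*

*(a) For all $F$, $y$ and $\varepsilon\in(0,1)$, even if $U$ is randomized,*
$$\mathbb P_F\big\{U<(1-\varepsilon)^2\mathrm{FAR}+2\varepsilon(1-\varepsilon)\omega_y+\varepsilon^2\big\}\le\delta(1-\varepsilon)^{-n}.$$

*(b) Let $m=1$, let $U$ be deterministic, and let $e^{-n}\le\delta\le1/2$. On every dataset, $U\ge cU_1$ for a universal $c>0$. On datasets with $Z=0$, we have $U\ge(1-o(1))U_0$ uniformly as $\widehat W\to\infty$ with $\delta$ fixed.*

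Taking $\varepsilon=1/(2n)$ in (a) gives
$$\mathbb P_F\{U<\omega_y/(2n)\}\le2\delta.\tag{1}$$
In particular, a bound that sees only the scores and is honest for *every* similarity function cannot go below order $1/n$. Indeed, one may add to $\mathcal X$ an isolated point that matches everything.

**Corollary 1** (ROC curve). *Let $m\ge2$, $\alpha\in(0,1)$ and $\hat t=\inf\{t:U_1(t)\le\alpha\}$, with $\inf\emptyset=+\infty$. With probability at least $1-2\delta$,*
$$\mathrm{FAR}(\hat t)\le\alpha\quad\text{and}\quad\sqrt{\mathrm{ROC}(\alpha)}\le\sqrt{\widehat{\mathrm{FRR}}(\hat t)}+\sqrt{\frac{\ell}{K\lfloor m/2\rfloor}}.$$
*Conversely, let $R$ be an upper confidence bound for $\mathrm{ROC}(\alpha)$ of level $1-\delta$ for every $F$. If $\omega(t)>2n\alpha$, then $R\ge(1-1/n)\mathrm{FRR}(t)$ with probability at least $1-2\delta$.*

### 3.2 Cosine Similarity - A Computational Threshold

From now on, $\mathcal X$ is the unit sphere of $\mathbb R^p$ with $p\ge3$, $s(x,x')=\langle x,x'\rangle$ and $t\in(0,1)$. Then $\widehat W$ is the largest number of embeddings in a spherical cap. Since $U_0$ and $U_1$ increase with $\widehat W$, they remain honest when it is replaced by an upper bound. Let $C_r$ be the Gegenbauer polynomial of degree $r$ for this sphere, normalized by $C_r(1)=1$.

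**Proposition 1.**

*(a) $\mathbb E\widehat W\le2n\omega+3(p+1)\log(2n+1)$.*

*(b) If all impostor scores are at most $\rho<t^2$, then $\widehat W\le m(1-\rho)/(t^2-\rho)$.*

*(c) If $t\ge4\sqrt{r/p}$, then $\widehat W\le(3/t)^{2r}\lambda_{\max}\big([C_r(\langle X_i,X_j\rangle)]_{i,j\le n}\big)$.*

These bounds use classical tools: (b) is Johnson's bound from coding theory, and (c) follows the polynomial method of Delsarte et al. (1977). By (a), for any $m$ and fixed $\delta$,
$$U_1=O_{\mathbb P}\big(\mathrm{FAR}+\omega/n+p\log n/n^2\big).$$
This matches Theorem 2(a), and the order of Khazem's lower bound, as soon as $n\omega\ge p\log n$.

The bounds (b) and (c) are computable in polynomial time. We test them on two models of a very good encoder, both with $m=1$. Fix an integer $r\ge2$.

- **Spherical data.** The $n=p^r$ embeddings are independent and uniform, like the identity centroids in the simulations of Conti & Clémençon (2024).
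- **Parity data.** Let $B$ be a $p\times p$ matrix of independent uniform signs. The $n=\binom pr$ embeddings are $X_I=p^{-1/2}(\prod_{i\in I}B_{ij})_{j\le p}$, indexed by the $r$-subsets $I$ of $\{1,\dots,p\}$.

Fix $\delta\le1/10$ and $\gamma\in(0,1)$, set $t^2=p^{\gamma-1}$, and let $p\to\infty$. The value $\gamma=1/2$ corresponds to $t=p^{-1/4}$.

**Theorem 3** (Attainable levels). *The following hold with probability tending to one.*

*(a) In both models, $Z=0$ and $U_0=O(t^{-2}n^{-2})$. On spherical data, every deterministic honest bound is $\Omega(t^{-2}n^{-2})$.*

*(b) If $\gamma>1/2$, a polynomial-time honest bound is $O(t^{-2}n^{-2})$ in both models.*

*(c) For every $\gamma$, a polynomial-time honest bound is $O(n^{-1-\gamma}\log n)$ on spherical data.*

Note that $t^{-2}n^{-2}=O(n^{-2+1/r})$, which is close to the inverse number of pairs when $r$ is large. To show that the restriction in (b) is necessary, we use a standard hypothesis.

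**Assumption 1** (Planted clique conjecture). *Let $0<b<1/2$. No randomized polynomial-time test distinguishes the random graph $G(2p,1/2)$ from the same graph with a clique planted on $4\lceil p^b\rceil$ random vertices, with error probabilities summing to at most $1/3$ for all large $p$.*

**Theorem 4** (Computational barrier). *Let $\gamma<1/2$.*

*(a) Let $\eta>0$. Under Assumption 1, no randomized polynomial-time honest bound satisfies $U\le n^{-3/2-\eta}$ with probability at least $9/10$ on parity data for all large $p$.*

*(b) Write spherical data as $X_i=G_i/\|G_i\|$, where $G=(G_1,\dots,G_n)$ has the standard Gaussian law $\mathbb P_0$. There are a constant $c>0$ and, for large $p$, a law $\mathbb P_1$ for $G$ such that every honest bound satisfies*
$$\mathbb P_1\{U<cn^{-1-\gamma}\}\le2\delta,$$
*while, uniformly over polynomials $f$ of degree at most $p^{(1-2\gamma)/(2r+2)}$,*
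$$|\mathbb E_1f(G)-\mathbb E_0f(G)|\le o(1)\sqrt{\mathrm{Var}_0f(G)}.$$

Part (b) is unconditional. An honest bound of order $o(n^{-1-\gamma})$ on spherical data would distinguish two laws that low-degree polynomials cannot separate. This is a customary form of evidence for hardness (Kunisky et al., 2019), but it is not a proof against all algorithms. With that reservation for the starred entry, the smallest certifiable FAR on spherical data is as follows, up to logarithms.

| Auditor | $\gamma<1/2$ | $\gamma>1/2$ |
|---|---|---|
| Scores only, $s$ arbitrary | $n^{-1}$ | $n^{-1}$ |
| Cosine similarity, polynomial time | $n^{-1-\gamma}$ (\*) | $t^{-2}n^{-2}$ |
| Cosine similarity, unlimited time | $t^{-2}n^{-2}$ | $t^{-2}n^{-2}$ |

## 4 Numerical Illustration - Applications

**An audit without errors.** Consider a hypothetical test with $13{,}000$ people, one image each, and a largest impostor cosine of $0.30$. At $\delta=0.05$, Theorem 1(b) and Proposition 1(b) give the following guarantees for a threshold fixed beforehand.

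| Threshold $t$ | Bound on $\widehat W$ | Certified FAR |
|---|---|---|
| 0.55 | 280 | $1.2\times10^{-5}$ |
| 0.60 | 11 | $8.6\times10^{-7}$ |
| 0.70 | 3 | $4.6\times10^{-7}$ |

The rule of three on disjoint pairs certifies only $4.6\times10^{-4}$. It would need about seven million images to match the second row. Treating all pairs as independent gives $3.6\times10^{-8}$, which is not honest: inequality (4) below forces $U\ge8.8\times10^{-8}$.

**A point of the ROC curve.** Take all $F_k$ uniform, $m=1$, $n=p^r$ and $\alpha=n^{-\beta}$ with $1<\beta<2-1/r$. At the threshold $t_\alpha$ we have $\omega=\alpha$, so Proposition 1(a) gives $\mathbb E\widehat W=o(N\alpha)$. By Theorem 1(a), $U_1=(1+o_{\mathbb P}(1))\alpha$. The data thus certify the true FAR with vanishing relative error.

However, $t_\alpha=O(\sqrt{\log n/p})$, and lowering the threshold only increases $\omega_y$ in the proof of Theorem 4(b). That theorem therefore applies at $t_\alpha$ with $\gamma$ arbitrarily small. In the low-degree sense, an efficient auditor gains no polynomial factor over $1/n$ at this operating point.

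## 5 Conclusion

For certifying a low FAR, the $N$ impostor pairs of a test set are worth about $N/\widehat W$ independent trials. Cosine geometry can bring this number close to $n^2$. The gain is cheap to verify when the threshold is well above the square root of the largest impostor score, and can be computationally out of reach below it.

Two gaps remain. For several images per identity, our upper and lower bounds for the cosine similarity differ by an additive term of order $p\log n/n^2$. The exponent $1+\gamma$ is supported by a low-degree bound only, while our reduction from planted clique gives $3/2$.

## A Technical Details

Let $h(u)=u\log u-u+1$ for $u\ge0$. We use two inequalities:
$$h(u)\ge(1-\sqrt u)^2,\qquad h(u)\ge\tfrac12(1-u)_+^2 .$$
In the first, the difference between the two sides is $2\sqrt u\,h(\sqrt u)\geq0$. The second follows from $h''\ge1$ on $(0,1]$.

Suppose that $V\ge0$ satisfies $\log\mathbb Ee^{\lambda V}\le M(e^\lambda-1)$ for all real $\lambda$. Chernoff's method bounds its tail beyond $v$, on either side of $M$, by $e^{-Mh(v/M)}$. The first inequality then gives, for $x>0$ and each choice of sign,
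$$\mathbb P\{\pm(\sqrt V-\sqrt M)>\sqrt x\}\le e^{-x}.\tag{2}$$

### A.1 An Entropy Lemma

Write $\mu=\mathbb EZ$. We condition on an event as in Marton (1986), and use a random order as in Radhakrishnan (1997).

**Lemma 1.** *Let $A$ be an event of probability $e^{-H}>0$, determined by the images, on which $\widehat W\le w$. Let $Q=\mathbb P(\cdot\mid A)$. Then*
$$\big|\sqrt\mu-\sqrt{\mathbb E_QZ}\big|\le\sqrt{Hw}+\sqrt{Hn\omega}.$$
*If moreover $Z=0$ on $A$, then $\mu\le H(w+1)+H\sqrt{2\mu}$.*

*Proof.* Let $P_i$ be the law of $X_i$. Put $a_{ij}(x,y)=\mathbb I\{s(x,y)>t\}$ if images $i$ and $j$ have different identities, and $a_{ij}=0$ otherwise.

Fix an order $\prec$ on the images. Under $Q$, let $g_i$ be the conditional density of $X_i$ given its predecessors, and $q_i=\mathbb E_Qg_i$ its marginal density, both relative to $P_i$. The relative entropy of $Q$ with respect to $\mathbb P$ is $H$. The chain rule and Jensen's inequality give
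$$\sum_i\mathbb E_Q\!\int h(g_i)\,dP_i=H,\qquad\sum_i\int h(q_i)\,dP_i\le H.\tag{3}$$

Define
$$d_i(y)=\sum_{j\prec i}a_{ij}(y,X_j),\qquad e_j(x)=\sum_{i\succ j}\int a_{ij}(y,x)P_i(dy).$$
We have $d_i\le w$, $Q$-almost surely, and $e_j\le n\omega$. By Fubini's theorem,
$$\mathbb E_QZ=\sum_i\mathbb E_Q\!\int g_id_i\,dP_i,\qquad\mu=\sum_j\int e_j\,dP_j,$$
$$T:=\sum_i\mathbb E_Q\!\int d_i\,dP_i=\sum_j\int q_je_j\,dP_j.$$
The triangle inequality in $L^2$, with weights $d_i$ and then $e_j$, combines with (3) to give
$$(\sqrt T-\sqrt{\mathbb E_QZ})^2\le\sum_i\mathbb E_Q\!\int(1-\sqrt{g_i})^2d_i\,dP_i\le wH,$$
$$(\sqrt\mu-\sqrt T)^2\le\sum_j\int(1-\sqrt{q_j})^2e_j\,dP_j\le n\omega H.$$
This proves the first claim.

Now suppose that $Z=0$ on $A$. Then $g_i=0$ almost everywhere on $\{d_i>0\}$. Since $h(0)=1$, (3) yields
$$H\ge\sum_i\mathbb E_QP_i\{y:d_i(y)>0\}$$
for every order. Average this inequality over a uniformly random order. For a dataset in $A$ and fixed $i,y$, let $d=\sum_{j\ne i}a_{ij}(y,X_j)\le w$. At least one of these $d$ neighbours precedes $i$ with probability $d/(d+1)\ge d/(w+1)$. Hence
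$$H(w+1)\ge\sum_{i<j}\iint a_{ij}(x,y)\,\big(q_i(x)+q_j(y)\big)\,P_i(dx)P_j(dy).$$

Let $u_i=(1-q_i)_+\in[0,1]$. Then
$$q_i(x)+q_j(y)\ge2-u_i(x)-u_j(y)\ge1-u_i(x)u_j(y).$$
By (3), $\sum_i\|u_i\|_{L^2(P_i)}^2\le2H$. The Cauchy–Schwarz inequality gives
$$\sum_{i<j}\iint a_{ij}u_iu_j\,dP_i\,dP_j\le\sqrt\mu\,\Big(\sum_{i<j}\|u_i\|^2\|u_j\|^2\Big)^{1/2}\le H\sqrt{2\mu}.$$
Therefore $H(w+1)\ge\mu-H\sqrt{2\mu}$. ∎

### A.2 Proof of Theorem 1 - Validity

(a) Removing an image lowers $\widehat W$ by at most one. It can do so only if that image is among the $\widehat W$ matched by a given maximizer. Thus $\widehat W$ is self-bounding. By Theorem 6.12 of Boucheron et al. (2013), such a variable satisfies $\log\mathbb Ee^{\lambda\widehat W}\le M(e^\lambda-1)$ for all real $\lambda$, where $M=\mathbb E\widehat W$. By (2),
$$\big|\widehat W^{1/2}-\sqrt M\big|\le\sqrt L$$
outside an event of probability at most $2e^{-L}$.

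Set $w=(\sqrt M+\sqrt L)^2$ and $b=\sqrt{Lw}+\sqrt{LM}=2\sqrt{LM}+L$. Consider the events
$$A_\pm=\{\pm(\sqrt Z-\sqrt\mu)>b,\ \widehat W\le w\}.$$
If either had probability at least $e^{-L}$, Lemma 1 and $n\omega\le M$ would give $|\sqrt\mu-\sqrt{\mathbb E_QZ}|\le b$, contradicting its definition. So, with probability at least $1-4e^{-L}=1-\delta$,
$$|\sqrt Z-\sqrt\mu|\le b\le2\sqrt{L\widehat W}+3L.$$
It remains to divide by $\sqrt N$.

(b) The function $\phi(H,w)=\frac12\big(H+\sqrt{H^2+2H(w+1)}\big)^2$ is nondecreasing in each argument. Solving the quadratic inequality of Lemma 1 gives $\mu\le\phi(H,w)$.

If the event $\{U_0<\mathrm{FAR}\}$ is nonempty, it equals $\{Z=0,\widehat W\le w\}$, where $w$ is the largest integer with $\phi(\ell,w)<\mu$. If its probability exceeded $\delta$, Lemma 1 would apply with $H<\ell$ and give $\mu\le\phi(\ell,w)<\mu$. ∎

### A.3 Proof of Theorem 2 - Optimality

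(a) Let $F_k^\varepsilon$ draw from $F_k$ with probability $1-\varepsilon$, and return $y$ otherwise. The FAR of $F^\varepsilon$ is exactly
$$(1-\varepsilon)^2\mathrm{FAR}+2\varepsilon(1-\varepsilon)\omega_y+\varepsilon^2.$$
As measures, $\mathbb P_{F^\varepsilon}\ge(1-\varepsilon)^n\mathbb P_F$. Honesty under $F^\varepsilon$ gives the claim.

(b) Given a dataset, let $F_k$ be the point mass at its $k$-th image, and let $y$ attain $\widehat W$. Then $\mathrm{FAR}=\widehat{\mathrm{FAR}}$ and $\omega_y=\widehat W/n$. The probability in (a) is $0$ or $1$, so it is $0$ whenever $(1-\varepsilon)^n>\delta$. By continuity in $\varepsilon$,
$$U\ge(1-\varepsilon)^2\widehat{\mathrm{FAR}}+2\varepsilon(1-\varepsilon)\widehat W/n+\varepsilon^2\quad\text{for }\varepsilon=1-e^{-\ell/n}.\tag{4}$$

Since $\ell\le n$, we have $\varepsilon\ge\ell/(2n)$ and $1-\varepsilon\ge1/e$. On the other hand,
$$U_1\le3\widehat{\mathrm{FAR}}+3(4L\widehat W+9L^2)/N,$$
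with $L\le3\ell$ and $N\ge n^2/4$. Comparing term by term gives $U\ge cU_1$.

Finally, if $Z=0$ and $\widehat W\to\infty$, then $n=K\to\infty$. Both $U_0$ and the right side of (4) are then equivalent to $2\ell\widehat W/n^2$. ∎

### A.4 Proof of Corollary 1 - The ROC Curve

The function $U_1(t)$ is nonincreasing. For $t<t_\alpha$, the event $\{\hat t<t\}$ thus implies $U_1(t)\le\alpha<\mathrm{FAR}(t)$, and has probability at most $\delta$. Letting $t\uparrow t_\alpha$ gives $\mathbb P\{\hat t<t_\alpha\}\le\delta$. By right continuity, $\hat t\ge t_\alpha$ implies $\mathrm{FAR}(\hat t)\le\alpha$.

Let $J=K\lfloor m/2\rfloor$. Following Hoeffding (1963), write $J\,\widehat{\mathrm{FRR}}(t_\alpha)$ as an average, over pairings within identities, of sums of $J$ independent indicators. Each sum has mean $M=J\,\mathrm{ROC}(\alpha)$. By Jensen's inequality, (2) applies to the average. Take $x=\ell$ and use $\widehat{\mathrm{FRR}}(t_\alpha)\le\widehat{\mathrm{FRR}}(\hat t)$ on $\{\hat t\ge t_\alpha\}$.

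For the converse, choose $y$ with $\omega_y(t)>2n\alpha$ and form $F^\varepsilon$ with $\varepsilon=1/(2n)$. Its FAR at $t$ exceeds $\alpha$. Its ROC value at $\alpha$ is therefore at least $(1-\varepsilon)^2\mathrm{FRR}(t)\ge(1-1/n)\mathrm{FRR}(t)$. We conclude with $\mathbb P_{F^\varepsilon}\ge\mathbb P_F/2$. ∎

### A.5 Proof of Proposition 1 - Counting Points in a Cap

(a) Let $b_i=\mathbb I\{\langle y,X_i\rangle>t\}$, and define $b_i'$ likewise from an independent copy of the data. Swapping the two copies according to independent uniform signs $\sigma_i$ gives
$$\mathbb E\widehat W-2n\omega\le\mathbb E\sup_y\sum_i(b_i-2b_i')=\mathbb E\sup_y\sum_i\Big[\tfrac32\sigma_i(b_i-b_i')-\tfrac12(b_i+b_i')\Big].$$
Condition on both samples. For each $y$, the last sum has Laplace transform at most $\exp\{(9\lambda^2/8-\lambda/2)\sum_i(b_i+b_i')\}$, which equals one at $\lambda=4/9$. By Sauer's lemma, halfspaces cut out at most $(2n+1)^{p+1}$ subsets of the $2n$ points. The expected supremum is thus at most $\frac94(p+1)\log(2n+1)$.

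(b) If a cap contains images of $k\geq1$ distinct identities, choose one image of each. Their sum $S$ satisfies $k^2t^2\le\|S\|^2\le k+k(k-1)\rho$. Hence $k\le(1-\rho)/(t^2-\rho)$.

(c) The addition formula for spherical harmonics gives $C_r(\langle x,y\rangle)=\langle\Phi(x),\Phi(y)\rangle$ with $\|\Phi(x)\|=1$. The Gram matrix of the $\Phi(X_i)$ has the same largest eigenvalue as $\sum_i\Phi(X_i)\Phi(X_i)^\top$. Therefore $\sum_iC_r(\langle y,X_i\rangle)^2\le\lambda_{\max}$ for all $y$.

The zeros of $C_r$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and squared off-diagonal entries
$$\frac{l(l+p-3)}{(2l+p-2)(2l+p-4)}\le\frac lp,\qquad1\le l<r.$$
Each zero $z$ thus satisfies $|z|\le2\sqrt{r/p}\le t/2$. For $u\ge t$, it follows that $C_r(u)=\prod_z\frac{u-z}{1-z}\ge(t/3)^r$. ∎

### A.6 Proof of Theorem 3 - Attainable Levels

If $X$ is uniform on the sphere and $\|v\|=1$, then $\langle v,X\rangle$ is sub-Gaussian with variance proxy $1/p$. So is each impostor score in the parity model, being an average of $p$ independent uniform signs. In both models the largest impostor score is therefore $O(\sqrt{\log n/p})$ with probability tending to one. In particular, $Z=0$.

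(a) Let $k=\lceil16/t^2\rceil=O(p^{1-\gamma})$. Any $k$ embeddings in a common cap have a sum of norm greater than $kt\ge4\sqrt k$. We show that, with probability tending to one, no such sum exists.

For spherical data, use a $1/2$-net of the sphere with at most $5^p$ points. A given sum of $k$ embeddings has norm above $4\sqrt k$ with probability at most $5^pe^{-2p}$. There are at most $n^k=e^{o(p)}$ such sums.

For parity data, we use Theorem 12.31 of Foucart & Rauhut (2013). Suppose that the $p$ rows of a matrix $\Psi$ are the values, at independent samples, of $n$ orthonormal functions bounded by one. If $p\ge Ck\log^4n$ for a universal $C$, then with probability at least $1-n^{-\log^3n}$,
$$\|\Psi u\|^2\le2p\|u\|^2\quad\text{for all }k\text{-sparse }u.$$
Here the functions are the characters $z\mapsto\prod_{i\in I}z_i$ of $\{\pm1\}^p$, and the samples are the columns of $B$. So every sum of $k$ embeddings has norm at most $\sqrt{2k}$.

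In both models, then, $\widehat W<k$ and $U_0=O(t^{-2}n^{-2})$.

For the lower bound on spherical data, let $k'=\lfloor1/(8t^2)\rfloor$ and $S=\sum_{i\le k'}X_i$. For $i\le k'$, the variable $\langle S,X_i\rangle-1$ is sub-Gaussian given $X_i$, with proxy at most $k'/p\le p^{-\gamma}$. With probability tending to one, all these inner products lie in $[1/2,3/2]$. Then $\|S\|^2\le3k'/2$, and
$$\langle S/\|S\|,X_i\rangle\ge(6k')^{-1/2}>t\quad\text{for }i\le k'.$$
So $\widehat W\ge k'$, and (4) applies.

(b) For $\gamma>1/2$, all impostor scores are at most $t^2/2$ with probability tending to one. When this holds, replace $\widehat W$ in $U_0$ by $2/t^2$, as Proposition 1(b) permits. Otherwise output $1$.

(c) The map $\Phi$ has dimension $d\sim p^r/r!$, and $\mathbb E\,\Phi(X)\Phi(X)^\top=I/d$ for uniform $X$. The matrix Chernoff inequality (Tropp, 2012) gives
$$\mathbb P\{\lambda_{\max}\ge u\}\le d\exp\{(e-1)n/d-u\}.$$
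Hence $\lambda_{\max}=O(\log n)$ with probability tending to one. The bound of Proposition 1(c) is then $O(t^{-2r}\log n)=O(n^{1-\gamma}\log n)$. Substituting it in $U_0$ proves the claim. ∎

### A.7 Proof of Theorem 4 - The Computational Barrier

(a) Suppose that such a bound $U$ exists. Choose $b$ with $\max(\gamma,1/2-\eta)<b<1/2$, and let $\kappa=\lceil p^b\rceil$. Given a graph on $2p$ vertices, let $B$ be the adjacency matrix between its two halves, with $+1$ for edges and $-1$ otherwise. Build the parity dataset from $B$, and declare a planted clique if $U>n^{-3/2-\eta}$. This takes polynomial time, and all embeddings have integer coordinates before normalization.

Without a planted clique, the dataset has exactly the parity law. The test errs with probability at most $1/10$.

With a planted clique, each half contains at least $\kappa$ clique vertices with probability tending to one. Let $y$ be the normalized indicator vector of $\kappa$ clique columns. Every $I$ made of clique rows satisfies $\langle y,X_I\rangle=\sqrt{\kappa/p}>t$. Condition on the graph, and apply (1) to the point masses at the embeddings. With probability at least $1-2\delta\ge4/5$,
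$$U\ge\binom\kappa r\Big/(2n^2)=\Omega(n^{b-2}),$$
which exceeds $n^{-3/2-\eta}$ for large $p$. The two errors sum to at most $3/10+o(1)$, contradicting Assumption 1.

(b) **Construction.** Let $\tau=4t\sqrt p=4p^{\gamma/2}$. Let $z_0,\dots,z_{2r}$ and $w_0,\dots,w_{2r}>0$ be the Gauss quadrature nodes and weights for $\mathcal N(0,1)$. Let $\varphi_0,\dots,\varphi_{2r}$ be the Lagrange polynomials of these nodes, which have degree $2r$.

Put $\theta=c_r\tau^{-2r}$, with $c_r>0$ so small that $\theta|\varphi_i(\tau)|\le w_i$ for all $i$ and all $\tau\geq1$. Let $\xi$ have mass $\theta$ at $\tau$ and mass $w_i-\theta\varphi_i(\tau)$ at $z_i$. By Lagrange interpolation, this is a probability law whose first $2r$ moments are Gaussian. Let $\zeta=(\xi+g)/\sqrt2$, where $g\sim\mathcal N(0,1)$ is independent of $\xi$.

Under $\mathbb P_1$, first draw a uniform unit vector $v$. Given $v$, the $G_i$ are independent copies of $\zeta v+G^\perp$, where $G^\perp$ is an independent standard Gaussian vector in $v^\perp$.

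**Honest bounds are large.** With probability at least $\theta/4$, we have $\xi=\tau$, $g\ge0$ and $\|G^\perp\|^2\le2p$. On this event, for large $p$,
$$\langle v,X_i\rangle\ge\frac{2t}{\sqrt{1+4t^2}}>t.$$
Thus $\omega_v\ge\theta/4=\Omega(n^{-\gamma})$. Inequality (1), applied conditionally on $v$, proves the first claim.

**Polynomials do not separate the laws.** Let $\psi_l$ be the orthonormal Hermite polynomials, and set
$$a_l=\mathbb E\psi_l(\zeta)=2^{-l/2}\,\mathbb E\psi_l(\xi).$$
Then $a_0=1$ and $a_1=\dots=a_{2r}=0$. The three-term recurrence gives $|\psi_l(x)|\le(1+|x|)^l$. Hence $|a_l|\le C^l\tau^{l-2r}$ for $l>2r$, with $C$ depending only on $r$.

Let $D=\lfloor p^{(1-2\gamma)/(2r+2)}\rfloor$. Let $\Lambda$ be the polynomial of degree at most $D$ such that $\mathbb E_1f=\mathbb E_0[\Lambda f]$ for every $f$ of degree at most $D$. Explicitly,
$$\Lambda=\mathbb E_v\sum_{l_1+\dots+l_n\le D}\ \prod_ia_{l_i}\psi_{l_i}(\langle v,G_i\rangle).$$
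The expectation $\mathbb E_0[\psi_l(\langle v,G_1\rangle)\psi_{l'}(\langle v',G_1\rangle)]$ equals $\langle v,v'\rangle^l$ if $l=l'$, and zero otherwise. For independent uniform $v,v'$ and $k\le D$, we have $0\le\mathbb E\langle v,v'\rangle^k\le(D/p)^{k/2}$. Therefore
$$\mathbb E_0\Lambda^2=\sum_{l_1+\dots+l_n\le D}\mathbb E\langle v,v'\rangle^{l_1+\dots+l_n}\prod_ia_{l_i}^2\le\exp\Big\{n\sum_{l>2r}a_l^2(D/p)^{l/2}\Big\}.$$
Since $n=p^r$, the exponent is at most
$$(C^4D)^r\sum_{k\ge1}(C^4\tau^4D/p)^{k/2}=O\big((D^{2r+1}p^{2\gamma-1})^{1/2}\big)=o(1).$$
As $\mathbb E_0\Lambda=1$, we obtain $\mathrm{Var}_0\Lambda=o(1)$. Finally, $\mathbb E_1f-\mathbb E_0f=\mathrm{Cov}_0(\Lambda,f)$, and the Cauchy–Schwarz inequality completes the proof. ∎
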